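# The Margin of a Causal Relation under Markov Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A treatment is a definite cause of a target if it has a directed path to the target in every directed acyclic graph (DAG) of a Markov equivalence class. Every such conclusion is contradicted by some denser DAG that fits the same distribution. We call such a DAG a rival, and define the margin $\mu$ as the least number of additional parameters that a rival needs. The margin is the exact exponent of the evidence for causation. With $N$ observations, both the posterior probability of no causal path and the best attainable average false positive rate have order $N^{-\mu/2}$. Our main theorem is that, however large or dense the graph, there are only $2^{O(k)}$ minimal rivals with at most $k$ additional edges, up to Markov equivalence. For $n$ variables they can be listed in time $2^{O(k)}n^{O(1)}$, so the margin can be computed exactly in time $2^{O(\mu)}n^{O(1)}$. Computing the margin is NP-hard. For sets of treatments, our running time is optimal under the exponential time hypothesis, up to the constants in the exponents.

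## 1 Introduction

Observational data are often used to decide whether one variable causes another. Anyone who acts on the answer also needs to know how strongly the data support it, and what the system would have to look like for it to be wrong.

In a causal DAG, $X$ is a cause of $Y$ if there is a directed path from $X$ to $Y$. Under faithfulness and without hidden variables, the distribution determines the DAG up to Markov equivalence. Fang et al. (2022) call $X$ a *definite cause* of $Y$ if it is a cause in every equivalent DAG, and they give complete graphical and local criteria for this property.

These criteria treat all definite causes alike. Yet the distribution is always Markov to some denser DAG in which $X$ is not a cause of $Y$. Such a *rival* explains some of the observed independences as coincidences among its parameters. One coincidence is enough to overturn some definite causes, while others need many. We call the least number the *margin* of the relation, so that the definite causes are exactly the relations with positive margin.

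Existing methods compute the margin only in exponential time. One approach is dynamic programming over all subsets of the $n$ variables, as in exact Bayesian inference of ancestor relations (Chen et al., 2015; Pensar et al., 2020). Another is to search the equivalence classes reached by adding edges (Chickering, 2002). However, a single added edge can already lead to exponentially many classes, as happens when an isolated vertex is joined to a complete graph.

We show that only a few of these classes matter. The number of minimal rivals with at most $k$ additional edges is bounded by a function of $k$ alone, and they can be listed in time $2^{O(k)}n^{O(1)}$ (Theorem 2). No bound on degrees, cliques or treewidth is assumed. The case $k=0$ decides whether a cause is definite. For every fixed $k$, we can decide in polynomial time whether a causal conclusion survives $k$ coincidences, and exhibit a rival if it does not.

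Section 2 gives the preliminaries. Section 3 defines the margin and shows that it is an exact error exponent. Section 4 develops the structure of minimal rivals. Section 5 presents the algorithm and the computational lower bounds, and Section 6 concludes. Graph terminology and proofs are in Appendices A and B.

## 2 Preliminaries and Related Work

Throughout, $G$ is a DAG on a set $V$ of $n$ vertices, and $an(S)$ is the set of ancestors of $S$ in $G$, including $S$. We write $fa(v,H)$ for $v$ together with its parents in a DAG $H$. Treatments and targets form disjoint nonempty sets $\mathbf X,\mathbf Y\subseteq V$. We say that $\mathbf X$ *is a cause of* $\mathbf Y$ in $H$ if $H$ has a directed path from a vertex of $\mathbf X$ to a vertex of $\mathbf Y$. There are no hidden variables and no selection bias.

### 2.1 Causal DAG Models

We consider two families of distributions. The *Gaussian* family consists of the centered nonsingular normal distributions. The *discrete* family consists of the strictly positive distributions in which variable $v$ takes $r_v\ge2$ values.

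The *interaction sets* of a DAG $H$ are

$$\mathcal F(H)=\{T:\ v\in T\subseteq fa(v,H)\text{ for some }v\}.$$

They form the support of the characteristic imset, and two DAGs are Markov equivalent if and only if they have the same interaction sets (Studený et al., 2010). The number of parameters of $H$ is

$$d(H)=\sum_{T\in\mathcal F(H)}w(T).$$

In the Gaussian family, $w(T)$ is $1$ for $|T|\le2$ and $0$ otherwise. In the discrete family, $w(T)=\prod_{v\in T}(r_v-1)$.

A DAG $H$ on $V$ is an *I-map* of $G$ if every d-separation of $H$ holds in $G$. A distribution is *faithful* to $G$ if its conditional independences are exactly the d-separations of $G$. Such a distribution lies in the model of $H$ if and only if $H$ is an I-map of $G$. An *extra edge* of $H$ is a pair of vertices adjacent in $H$ but not in $G$.

### 2.2 Orders and Independence Maps

For $S\subseteq V$, let $\Gamma_S$ be the undirected graph on $S$ in which $u$ and $v$ are adjacent when they are d-connected in $G$ given $S\setminus\{u,v\}$. Let $N_S(v)$ be the set of neighbors of $v$ in $\Gamma_S$. The moralization criterion (Lauritzen et al., 1990) gives the following description.

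> **(M)** Two vertices of $S$ are adjacent in $\Gamma_S$ if and only if the moral graph of $an(S)$ contains a path between them with no intermediate vertex in $S$.

A *prefix* of an order $\pi=(v_1,\dots,v_n)$ of $V$ is a set $S_i=\{v_1,\dots,v_i\}$, where $0\le i\le n$. Let $G_\pi$ be the DAG in which $v_i$ has parent set $N_{S_i}(v_i)$. Then $G_\pi$ is an I-map of $G$, and it is a subgraph of every I-map that has $\pi$ as a topological order (Pearl, 1988).

**Lemma 1.** *If $H$ is an I-map of $G$, then $\mathcal F(G)\subseteq\mathcal F(H)$, and $H$ has at most $d(H)-d(G)$ extra edges. It has none if and only if it is Markov equivalent to $G$.*

### 2.3 Related Work

Besides Fang et al. (2022), definite causes were studied by Armen and Evans (2018) and, with hidden variables, by Roumpelaki et al. (2016) and Li et al. (2025). These works stay within one equivalence class. Robins et al. (2003) and Kelly and Mayo-Wilson (2010) showed how denser graphs undermine causal conclusions. Recent work on the resulting uncertainty about graphs and effects includes Edgar and Battey (2026), Kang et al. (2026) and Zhao (2026).

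The graphs $G_\pi$ are used in sparsest permutation learning (Raskutti and Uhler, 2018), network fusion (Matzkevich and Abramson, 1993; Peña, 2011) and model inversion (Webb et al., 2018). Minimizing their size resembles the minimum fill-in problem, which is NP-complete (Yannakakis, 1981) and fixed-parameter tractable (Cai, 1996; Kaplan et al., 1999). We borrow from the latter papers the step of branching over the triangulations of a cycle. Their algorithms do not apply directly, because a rival may leave long chordless cycles and many v-structures intact. We know of no earlier polynomial-time algorithm even for deciding whether a margin equals one.

## 3 The Margin of a Causal Relation

### 3.1 Rivals and Margins

**Definition 1 (Rival).** A *rival* for $(\mathbf X,\mathbf Y)$ is an I-map of $G$ in which $\mathbf X$ is not a cause of $\mathbf Y$. A rival $H$ is *minimal* if no rival $H'$ has $\mathcal F(H')\subsetneq\mathcal F(H)$.

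**Definition 2 (Margin).** The *margin* is

$$\mu=\mu(\mathbf X,\mathbf Y)=\min\{d(H)-d(G):H\text{ is a rival}\}.$$

Call an order *admissible* if all of $\mathbf Y$ precedes all of $\mathbf X$. An I-map is a rival if and only if it has an admissible topological order. In particular, rivals exist.

The margin depends only on the equivalence class of $G$, and it is attained by a minimal rival. By Lemma 1, it is positive exactly when $\mathbf X$ is a definite cause of $\mathbf Y$. In the Gaussian family it is the least number of extra edges of a rival.

**Example 1.** Consider the Gaussian family on the version of the ASIA network used by Fang et al. (2022):

$$\text{Hosp}\to\text{Tub}\to\text{Either}\leftarrow\text{Lung}\leftarrow\text{Smok}\to\text{Bronc}\to\text{Dysp},\qquad \text{X-ray}\leftarrow\text{Either}\to\text{Dysp}.$$

The following three relations are all definite, but their margins differ.

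| Treatment | Target | Margin | Extra edges of a best rival |
|---|---|---|---|
| Smok | Dysp | 1 | Lung–Bronc |
| Either | X-ray | 1 | Tub–Lung |
| Either | Dysp | 3 | Tub–Dysp, Lung–Dysp, Bronc–Either |

The local structure of the treatment bounds the margin.

**Proposition 1.** *In the Gaussian family, if the Markov blanket of a single treatment $X$ has $b$ vertices, then $\mu(X,\mathbf Y)\le\binom b2$. The bound is attained for every $b$.*

### 3.2 The Margin as an Error Exponent

Give each DAG $H$ on $V$ a prior probability $\rho(H)>0$ and a continuous positive probability density on its parameters. Let $Q_H$, with density $q_H$, be the law of $N$ observations drawn independently from a parameter that is itself drawn from this density.

Call $H$ *null* if $\mathbf X$ is not a cause of $\mathbf Y$ in $H$. The *average level* of a test is its largest rejection probability under $Q_H$ over all null $H$.

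**Theorem 1.** *Fix $G$ and let $N\to\infty$.*

*(a) Under every distribution faithful to $G$, the posterior probability that $\mathbf X$ is not a cause of $\mathbf Y$ is $N^{-\mu/2}e^{O_P(1)}$.*

*(b) For every $\beta\in(0,1)$, the infimum of the average level over tests with power at least $\beta$ under $Q_G$ is $\Theta(N^{-\mu/2})$.*

Theorem 1 follows from the classical expansion of marginal likelihoods (Schwarz, 1978; Haughton, 1988). It shows that the margin measures the evidence for causation whichever priors of this kind are used. In Example 1, multiplying the sample size by $100$ reduces the doubt about the first two relations by a factor of order $10$, and the doubt about the third by a factor of order $1000$.

## 4 Graphical Properties of Minimal Rivals

We construct orders from the back. If $S$ is a prefix of $\pi$ and $v\in S$, then *shifting $v$ in $S$* means moving $v$ to the last position of $S$ while the other vertices keep their relative order. The shift is *safe* if the new order $\pi'$ satisfies $\mathcal F(G_{\pi'})\subseteq\mathcal F(G_\pi)$. This section gives two conditions for safety and the tools needed to find vertices that meet them.

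### 4.1 Free Vertices

A vertex of $S$ is *terminal in $S$* if it has no proper $G$-descendant in $S$. A set $W\subseteq S$ is *ancestral in $S$* if $W=an(W)\cap S$. Two vertices $u,v\in S$ are *inseparable in $S$* if they are adjacent in $\Gamma_W$ whenever $\{u,v\}\subseteq W\subseteq S$.

For an undirected graph $\Gamma$, let $\Gamma/v$ be obtained by making the neighbors of $v$ a clique and deleting $v$.

**Lemma 2.**

*(a) $\Gamma_{S\setminus v}\subseteq\Gamma_S/v$, with equality if $v$ is not terminal in $S$.*

*(b) If $W$ is ancestral in $S$, then $\Gamma_W\subseteq\Gamma_S$.*

*(c) A terminal vertex of $S$ is simplicial in $\Gamma_S$.*

*(d) Vertices $u,v$ are inseparable in $S$ if and only if they are adjacent in $\Gamma_{an(\{u,v\})\cap S}$.*

**Definition 3 (Free Vertex).** A vertex $v\in S$ is *free in $S$* if

1. $v$ is inseparable in $S$ from every vertex of $N_S(v)$, and
2. every pair that is inseparable in $S\setminus v$ is inseparable in $S$.

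By (M) and Lemma 2(d), this can be checked in polynomial time.

**Lemma 3.**

*(a) If $G_\pi$ has at most $k$ extra edges, then $v_i$ is free in $S_i$ for all but at most $k$ indices $i$.*

*(b) If $v$ is free in a prefix $S$, then shifting $v$ in $S$ is safe.*

Lemma 3 suggests an $n^{k+O(1)}$ algorithm: remove free vertices greedily, and try every vertex at the at most $k$ other steps. To take $k$ out of the exponent of $n$, we must limit the choices at those steps.

### 4.2 Chordal Structure

A rival need not have a chordal skeleton. However, the ancestors of the targets that come after the targets in the order behave as in a chordal graph.

**Lemma 4.** *Let $A\subsetneq S$ be prefixes of $\pi$ such that $an(W)=an(S)$ for every prefix $W$ with $A\subsetneq W\subseteq S$. Let $\Gamma^+$ be the skeleton of $G_\pi$ on $S$, with all pairs in $A$ added.*

*(a) $\Gamma^+$ is chordal and contains $\Gamma_S$.*

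*(b) If $v\in S\setminus A$ and $N_S(v)$ is a clique of $\Gamma^+$, then shifting $v$ in $S$ is safe.*

Say that a prefix $S$ is *in causal order* if no vertex of $S$ precedes one of its proper $G$-ancestors in $S$.

**Corollary 1.** *Any prefix $S$ can be put in causal order by safe shifts within $S$.*

The algorithm will guess edges of $\Gamma^+$ that are missing from $\Gamma_S$. Those with an endpoint outside $A$ are extra edges, so there are at most $k$ of them. Those inside $A$ need not be extra edges. The next lemma confines the relevant ones to at most $2k$ vertices.

**Lemma 5.** *Let $A$ be a prefix of $\pi$. If $a,b\in A$ are adjacent in $\Gamma_A$ but not in the moral graph of $an(A)$, then each of $a$ and $b$ is an endpoint of an extra edge of $G_\pi$.*

The last lemma tells us where to look. It is a variant of known extensions of Dirac's theorem to arbitrary graphs (Ohtsuki et al., 1976; Berry and Bordat, 1998).

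**Lemma 6.** *In an undirected graph, every non-simplicial vertex is an intermediate vertex of a chordless path each of whose ends is simplicial or lies on a hole. The path and the holes can be found in polynomial time.*

## 5 Algorithms

### 5.1 Listing Minimal Rivals

Algorithm 1 maintains the set $S$ of vertices not yet placed. To *remove* $v$ is to delete it from $S$ and put it in front of the part of the order already built. The algorithm also keeps three sets of guesses:

- $F$, pairs guessed to be extra edges;
- $Z$, vertices guessed to lie in a prefix $A$ that contains $\mathbf Y$ and avoids $\mathbf X$;
- $M$, terminal vertices guessed not to come last in $S$.

Each option has a price. Let $Q$ be a chordless path with intermediate vertex $w$, or a hole through $w$. Then $\mathrm{Guess}(w,Q)$ denotes the following options.

- Add the two neighbors of $w$ on $Q$ to $Z$, at price $1$.
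- Choose a subpath of $Q$ with $t+3\ge4$ vertices that has $w$ as an intermediate vertex, and close it into a polygon. Add the $t$ diagonals of a triangulation of this polygon to $F$, at price $t$.

**Algorithm 1** (listing minimal rivals).

*Input:* any DAG $G$ of the equivalence class, the sets $\mathbf X,\mathbf Y$, and an integer $0\le k\le\binom n2$.

Put $V\setminus an(\mathbf Y)$ at the back in topological order. Set $S=an(\mathbf Y)$ and $F=Z=M=\emptyset$. Repeat the following, exploring every sequence of options of total price at most $5k$.

1. If $S=\emptyset$, output $G_\pi$ for the order $\pi$ that has been built, and end the branch.
2. If $S\cap\mathbf X\ne\emptyset$ and some vertex of $S\setminus\mathbf Y$ is free in $S$, remove one such vertex at price $0$.
3. If $S\cap\mathbf X\ne\emptyset$ and there is no such vertex, fix $x\in S\cap\mathbf X$. Let $\Delta$ be $\Gamma_S$ together with the pairs of $F$ inside $S$ and all pairs inside $Z\cap S$. If $x$ is simplicial in $\Delta$, remove it at price $1$. Otherwise take a path $P$ through $x$ in $\Delta$ as in Lemma 6. The options are:
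   - those of $\mathrm{Guess}(x,P)$;
   - for each simplicial end $e\notin\mathbf Y$ of $P$, removing $e$ at price $1$;
   - for each non-simplicial end $e$ of $P$, those of $\mathrm{Guess}(e,Q_e)$, where $Q_e$ is one hole of $\Delta$ through $e$.
4. If $S\ne\emptyset$ and $S\cap\mathbf X=\emptyset$, fix a terminal vertex $y$ of $S$ outside $M$, ending the branch if there is none. If $y$ is free, remove it at price $0$. Otherwise there are two options of price $1$: remove $y$, or add $y$ to $M$. Just before $y$ is removed, delete $N_S(y)$ from $M$.

The following theorem is our main result.

**Theorem 2.** *Algorithm 1 runs in time $2^{O(k)}n^{O(1)}$ and outputs at most $20^{5k}$ DAGs, all of them rivals. Every minimal rival with at most $k$ extra edges is Markov equivalent to one of them.*

### 5.2 Computing the Margin

**Corollary 2.** *In both families, the margin and a rival attaining it can be computed in time $2^{O(\mu)}$ times a polynomial in the input size. In the Gaussian family, for a single treatment whose Markov blanket has $b$ vertices, the time is at most $2^{O(b^2)}n^{O(1)}$.*

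In the second statement, the exponential factor depends only on the local structure of the treatment.

In the discrete family all weights $w(T)$ are positive, so every rival attaining the margin is minimal. The proof of Theorem 1 then shows more. Conditionally on $\mathbf X$ not being a cause of $\mathbf Y$, the posterior concentrates on the equivalence classes listed by Algorithm 1 with $k=\min\{\mu,\binom n2\}$.

### 5.3 Computational Lower Bounds

**Theorem 3.** *Consider the problem of deciding whether $\mu\le k$ in the Gaussian family.*

*(a) It is NP-complete, even for one treatment and one target.*

*(b) For a set of treatments and one target, it cannot be solved in time $2^{o(k)}n^{O(1)}$ unless the exponential time hypothesis fails.*

## 6 Concluding Remarks

The margin refines the notion of a definite cause into an integer. It determines the rate at which observational evidence for causation accumulates, and it is attained within a list of rivals whose length does not depend on the number of variables.

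Margins also bear on definite non-causes. In the Gaussian family, the least number of extra edges of an I-map in which $Y$ is a cause of $X$ is $\mu(X,Y)$ or $\mu(X,Y)+1$. Indeed, every such I-map is a rival for $(X,Y)$, and the edge $Y\to X$ can be added to any rival that lacks it.

The constant in Theorem 2 has not been optimized, and the algorithm has not been evaluated experimentally. Theorem 1 concerns a fixed graph, and its error rates are averages over parameters, so it does not conflict with the worst-case results of Robins et al. (2003). We leave open whether a single treatment admits an algorithm subexponential in $k$, and whether Theorem 2 extends to rivals that are ancestral graphs.

## Appendix A: Graph Terminology

A *clique* is a set of pairwise adjacent vertices. A vertex is *simplicial* if its neighbors form a clique. A path or cycle is *chordless* if no two nonconsecutive vertices on it are adjacent. A *hole* is a chordless cycle with at least four vertices, and a graph without holes is *chordal*.

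If the vertices of a graph can be ordered so that the earlier neighbors of each vertex form a clique, then the graph is chordal. By splitting repeatedly along chords, every cycle of a chordal graph can be triangulated, as a polygon, by edges of the graph. A polygon with $t+3$ vertices has $\frac1{t+2}\binom{2t+2}{t+1}$ triangulations, each with $t$ diagonals.

The *moral graph* of a set $D=an(D)$ is the undirected graph on $D$ that joins two vertices when both lie in $fa(z,G)$ for some $z\in D$. The *Markov blanket* of a vertex is its set of neighbors in the moral graph of $V$.

## Appendix B: Detailed Proofs

### B.1 Proof of Lemma 1

Let $\pi$ be a topological order of $H$, and let $v\in T\subseteq fa(v,G)$. Let $W$ be the shortest prefix containing $T$. Since $v\in W$, the set $T$ is a clique of $\Gamma_W$ by (M). It contains the last vertex of $W$, so $T\in\mathcal F(G_\pi)\subseteq\mathcal F(H)$. The bound on extra edges follows because all weights are nonnegative and pairs have weight at least one.

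Suppose that $H$ has no extra edge, so that the skeletons agree. Let $a,b$ be nonadjacent with a common neighbor $c$. Some set d-separates $a$ and $b$ in $H$, and hence in $G$. In either graph, $c$ is a collider between $a$ and $b$ exactly when it is outside this set. The v-structures therefore agree, and the graphs are equivalent. The converse is immediate. ∎

### B.2 Proof of Proposition 1

Take a topological order of $G$ and move $X$ to the end. The resulting order $\pi$ is admissible, and the parents of $X$ in $G_\pi$ form its Markov blanket.

Let $W$ be a prefix without $X$, with last vertex $v$. Then $an(W)\subseteq W\cup\{X\}$, and the neighbors of $v$ in the moral graph of $an(W)$ are its parents. By (M), an extra edge into $v$ must come from a path whose only intermediate vertex is $X$.

Hence all extra edges lie within the set formed by $X$ and its blanket. These $b+1$ vertices induce a connected subgraph of $G$, so at most $\binom{b+1}2-b=\binom b2$ of their pairs are nonadjacent.

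For sharpness, let $G$ consist of the paths $X\to c_i\to Y$ for $1\le i\le b$. In an admissible order, the shortest prefix containing $c_i$ and $c_j$ either contains $Y$ or omits $X$. In both cases $c_ic_j$ is an extra edge by (M). ∎

### B.3 Proof of Theorem 1

Let $P$ belong to the family, and let $p$ be the density of $N$ independent observations from $P$. We first show that, under $P$,

$$\frac{q_H}{p}=\begin{cases}N^{-d(H)/2}e^{O_P(1)}&\text{if $P$ is in the model of $H$},\\ O_P(e^{-cN})\text{ for some }c>0&\text{otherwise.}\end{cases}\tag{1}$$

Each family is a regular exponential family. Let $\eta$ be its natural parameter and $\eta_0$ the value at $P$. The log likelihood ratio is

$$\sqrt N\langle \xi_N,\eta-\eta_0\rangle-NK(\eta).$$

Here $\xi_N=O_P(1)$, and the Kullback–Leibler divergence $K$ is convex and of order $|\eta-\eta_0|^2$ near $\eta_0$. By convexity, outside any fixed ball around $\eta_0$, $K$ is at least a positive multiple of $|\eta-\eta_0|$. So, with probability tending to one, the likelihood ratio is exponentially small uniformly outside the ball.

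The parametrization $\theta\mapsto\eta(\theta)$ of $H$ is smooth. It has a smooth left inverse on the whole family, obtained by taking the conditional distribution of each vertex given its parents. The model is therefore closed in the family, which gives the second case of (1).

If $\eta_0=\eta(\theta_0)$, the left inverse also shows that $|\eta(\theta)-\eta_0|$ and $|\theta-\theta_0|$ are comparable whenever either is small. Substitute $\theta=\theta_0+h/\sqrt N$. The contribution of a small ball to $q_H/p$ then lies between constant multiples of

$$N^{-d(H)/2}e^{-C|\xi_N|}\quad\text{and}\quad N^{-d(H)/2}\int e^{C|\xi_N||h|-c|h|^2}\,dh.$$

This proves (1).

(a) If $P$ is faithful to $G$, the models containing $P$ are those of the I-maps. Their least dimension is $d(G)$, and the least dimension of a null one is $d(G)+\mu$. Apply (1) to the numerator and denominator of

$$\sum_{H\text{ null}}\rho(H)q_H\Big/\sum_H\rho(H)q_H.$$

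(b) Almost all parameters of $G$ are faithful (Meek, 1995; Spirtes et al., 2000). Boundedness in probability passes to mixtures by dominated convergence. Let $H^*$ be a rival attaining the margin. By (1), both

$$N^{\mu/2}q_{H^*}/q_G\quad\text{and}\quad N^{\mu/2}\max_{H\text{ null}}q_H/q_G$$

are $e^{O_P(1)}$ under $Q_G$.

Choose $\varepsilon>0$ such that the first quantity is at least $\varepsilon$ with $Q_G$-probability at least $1-\beta/2$ for all $N$. A test with power at least $\beta$ then rejects under $Q_{H^*}$ with probability at least $\varepsilon N^{-\mu/2}\beta/2$.

Conversely, reject when $q_H\le\alpha\sum_{H'}\rho(H')q_{H'}$ for every null $H$. Integrating over the rejection region shows that the average level is at most $\alpha$. By the bound on the second quantity, the power is at least $\beta$ when $\alpha=CN^{-\mu/2}$ with $C$ large enough. ∎

### B.4 Proof of Lemma 2

All four parts use (M).

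(a) The moral graph of $an(S\setminus v)$ is a subgraph of that of $an(S)$, and the two are equal if $v$ is not terminal. In the moral graph of $an(S)$, two vertices of $S\setminus v$ are joined by a path with no intermediate vertex in $S\setminus v$ exactly when they are adjacent in $\Gamma_S/v$.

(b) A path witnessing an edge of $\Gamma_W$ has its intermediate vertices in $an(W)\setminus W$, which is disjoint from $S$.

(c) A terminal vertex $v$ has no child in $an(S)$. Its neighbors in the moral graph are therefore its parents, which form a clique. Two paths witnessing edges at $v$ can thus be joined while bypassing $v$.

(d) Necessity is part of the definition. For sufficiency, a witnessing path has its intermediate vertices in $an(\{u,v\})\setminus S$. It therefore witnesses the edge in $\Gamma_W$ whenever $\{u,v\}\subseteq W\subseteq S$. ∎

### B.5 Proof of Lemma 3

(a) Let $\iota(S)$ be the number of pairs inseparable in $S$, and put

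$$c(v,S)=|N_S(v)|+\iota(S\setminus v)-\iota(S).$$

Every vertex inseparable from $v$ in $S$ belongs to $N_S(v)$. Every inseparable pair of $S$ that avoids $v$ remains inseparable in $S\setminus v$. Hence $c(v,S)$ counts the violations of the two conditions in Definition 3. It is a nonnegative integer that vanishes exactly when $v$ is free.

The pairs inseparable in $V$ are the edges of $G$. So $\sum_i c(v_i,S_i)$ telescopes to the number of extra edges of $G_\pi$, which proves (a).

(b) We first show that $v$ is simplicial in $\Gamma_W$ for every $W\ni v$ that is ancestral in $S$. Let $a,b\in N_W(v)$ be distinct. By Lemma 2(b) and condition 1, both are inseparable from $v$ in $S$. They are therefore neighbors of $v$ in $\Gamma_U$, where $U=an(\{a,b,v\})\cap S$. There are two cases.

- If $v$ is terminal in $U$, then $ab$ is an edge of $\Gamma_U\subseteq\Gamma_W$ by Lemma 2(c) and (b).
- Otherwise $v\in an(\{a,b\})$, and $ab$ is an edge of $\Gamma_{U\setminus v}$ by Lemma 2(a). By Lemma 2(d), the pair is inseparable in $S\setminus v$. By condition 2 it is inseparable in $S$, and so it is an edge of $\Gamma_W$.

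Now let $W$ be any subset of $S$ containing $v$, and put $W'=an(W)\cap S$. By (M), the edges of $\Gamma_W$ are the pairs joined by a path of $\Gamma_{W'}$ with intermediate vertices in $W'\setminus W$. An edge of $\Gamma_{W\setminus v}$ gives such a path, except that the path may pass through $v$. Since $v$ is simplicial in $\Gamma_{W'}$, it can be bypassed. Hence

$$\Gamma_{W\setminus v}\subseteq\Gamma_W.\tag{2}$$

Moreover, by condition 1 and simpliciality, $\{v\}\cup(N_S(v)\cap W)$ is a clique of $\Gamma_{W'}$, and hence of $\Gamma_W$.

By (2), the shift can only shrink the parent sets of vertices other than $v$. It remains to consider a set $T$ with $v\in T\subseteq\{v\}\cup N_S(v)$. Let $W$ be the shortest prefix of $\pi$ containing $T$. We have just shown that $T$ is a clique of $\Gamma_W$, so $T\in\mathcal F(G_\pi)$. ∎

### B.6 Proofs of Lemma 4 and Corollary 1

Put $B=S\setminus A$.

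(a) Consider the prefixes $W$ with $A\subsetneq W\subseteq S$. If $W$ and $W\setminus u$ are both of this kind, then $u$ is not terminal in $W$, so $\Gamma_{W\setminus u}=\Gamma_W/u$. Thus an edge of $\Gamma_W$ whose later endpoint lies in $B$ survives down to the prefix ending at that endpoint, and is an edge of $G_\pi$. It follows that $\Gamma_W\subseteq\Gamma^+$ for all these $W$, including $W=S$.

For $u\in B$, the earlier neighbors of $u$ in $\Gamma^+$ are its parents in $G_\pi$. If $u$ is the first vertex of $B$, they lie in $A$. Otherwise they form a clique of $\Gamma_{W\setminus u}\subseteq\Gamma^+$, where $W$ is the prefix ending at $u$. The earlier neighbors of a vertex of $A$ lie in $A$. So the earlier neighbors of every vertex form a clique, and $\Gamma^+$ is chordal.

(b) By Lemma 2(a) and the assumption on $v$,

$$\Gamma_{S\setminus v}\subseteq\Gamma_S/v\subseteq\Gamma^+.$$

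Now delete the other vertices of $B$ from last to first. Suppose that the current set $W$ satisfies $\Gamma_W\subseteq\Gamma^+$ and has last vertex $u\in B$. Then $N_W(u)$ is contained in the parent set of $u$ in $G_\pi$, which is a clique of $\Gamma^+$. Hence $\Gamma_{W\setminus u}\subseteq\Gamma_W/u\subseteq\Gamma^+$.

By induction, the shift can only shrink the parent sets of vertices in $B\setminus v$. Parent sets outside $B$ do not change. Finally, any $T$ with $v\in T\subseteq\{v\}\cup N_S(v)$ is a clique of $\Gamma^+$ whose last vertex in $\pi$ lies in $B$. So $T\in\mathcal F(G_\pi)$. ∎

For Corollary 1, let $y$ be the terminal vertex of $S$ that comes last in $\pi$, and let $A$ be its set of predecessors. Every prefix $W$ with $A\subsetneq W\subseteq S$ contains all terminal vertices of $S$, so $an(W)=an(S)$. By Lemmas 2(c) and 4, shifting $y$ in $S$ is safe. Repeat with $S\setminus y$. ∎

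### B.7 Proof of Lemma 5

We work in the subgraph of $G$ induced by $an(A)$. Let $\Gamma$ be its moral graph, and let $L=an(A)\setminus A$. Every vertex of $L$ has a child in this subgraph.

By symmetry it suffices to treat $a$. Suppose that $a$ meets no extra edge. Then:

1. Every vertex inseparable from $a$ in $A$ is adjacent to $a$ in $G$.
2. Every $\Gamma$-neighbor of $a$ in $L$ is adjacent to $a$ in $G$.

Indeed, both kinds of pair are edges of $G_\pi$. For the first kind, the shortest prefix containing the pair is a subset of $A$. For the second it is a superset of $A$, and (M) applies.

Let $D=an(a)$. Let $K$ consist of $a$ and the vertices reachable from $a$, in the moral graph of $D$, by a path on which every vertex other than $a$ lies in $L$. Let $C$ consist of the vertices outside $D$ that are reachable from $K$ by a directed path with all intermediate vertices in $L$.

*Claim 1. Every $c\in C$ is a child of $a$.*

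We use induction in reverse topological order. If $c\in A$, the defining paths join $a$ to $c$ through $L$ in the moral graph of $an(\{a,c\})$. By Lemma 2(d) and fact 1, $c$ is adjacent to $a$ in $G$.

If $c\in L$, it has a child $c'$, and $c'\in C$. By induction $c'$ is a child of $a$. So $c$ is a $\Gamma$-neighbor of $a$, and it is adjacent to $a$ in $G$ by fact 2. In both cases the edge is $a\to c$, because $c\notin D$.

*Claim 2. Let $J=K\cup(C\cap L)$, let $u\in J$, and let $u'\neq a$ be a $\Gamma$-neighbor of $u$. If $u'\in L$, then $u'\in J$. If $u'\in A$, then $u'$ is a $\Gamma$-neighbor of $a$.*

Choose $z$ with $u,u'\in fa(z,G)$. Suppose first that $z\in D$. Then $u\in K$, and $uu'$ is an edge of the moral graph of $D$. If $u'\in L$, this gives $u'\in K$. If $u'\in A$, then $u'$ is inseparable from $a$ in $A$ by Lemma 2(d), and fact 1 applies.

Suppose next that $z\notin D$. Then $z\in C$, so $z$ is a child of $a$ by Claim 1, and $u'$ is a $\Gamma$-neighbor of $a$. If $u'\in L$, fact 2 makes it a parent or a child of $a$, and so $u'\in J$. This proves Claim 2.

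By (M), $\Gamma$ has a path from $a$ to $b$ with all intermediate vertices in $L$. Applying Claim 2 along it shows that $b$ is a $\Gamma$-neighbor of $a$, a contradiction. ∎

### B.8 Proof of Lemma 6

Call a vertex *outer* if it is simplicial or lies on a hole. For a vertex set $Q$, let $\partial Q$ be the set of vertices outside $Q$ that have a neighbor in $Q$.

We claim that if $Q$ is nonempty and connected, then every component $C$ of the graph with $Q\cup\partial Q$ deleted contains an outer vertex. Note that $\partial C\subseteq\partial Q$. We use induction on $|C|$, with three cases.

- Some $s\in\partial C$ is not adjacent to all of $C$. Replace $Q$ by $Q\cup\{s\}$. One of the new components is a nonempty proper subset of $C$.
- Every vertex of $\partial C$ is adjacent to all of $C$, and $C$ contains nonadjacent vertices $u,u'$. Replace $Q$ by $\{u'\}$. The new component of $u$ is a proper subset of $C$.
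- Every vertex of $\partial C$ is adjacent to all of $C$, and $C$ is a clique. Take $v\in C$. If $v$ has two nonadjacent neighbors, both lie in $\partial Q$, and a shortest path between them through $Q$ forms a hole with $v$. So $v$ is outer.

Now let $x$ have nonadjacent neighbors $a,b$. Apply the claim to $Q=\{b\}$ and the component $C_1$ of $a$. Let $P_1$ be a shortest path within $C_1\cup\{x\}$ from $x$ to the outer vertex found.

Next let $Q$ be the vertex set of $P_1$ without $x$. Then $x\in\partial Q$ and $b\notin Q\cup\partial Q$. Apply the claim to the component $C_2$ of $b$, and let $P_2$ be a shortest path within $C_2\cup\{x\}$ from $x$ to the outer vertex found.

There is no edge between $Q$ and $C_2$, so $P_1\cup P_2$ is the required path. Every step is constructive and takes polynomial time. ∎

### B.9 Proof of Theorem 2

**Size and running time.** No vertex of $\mathbf Y$ is removed while $S$ meets $\mathbf X$. So every completed order is admissible, and every output is a rival.

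In $\mathrm{Guess}(w,Q)$, at most $t+1$ subpaths have $t+3$ vertices and contain $w$ as an intermediate vertex. The number of triangulation options of price $t$ is therefore at most

$$\frac{t+1}{t+2}\binom{2t+2}{t+1}=\binom{2t+2}{t}\le4^t.$$

The last inequality holds at $t=0$, and consecutive terms have ratio $\frac{(2t+4)(2t+3)}{(t+1)(t+3)}\le4$.

Step 3 has at most three calls to $\mathrm{Guess}$ and at most three options that are not triangulations. Hence

$$\sum_{\text{options}}20^{-\text{price}}\le\frac3{20}+3\sum_{t\ge1}\Big(\frac4{20}\Big)^t<1.$$

The same sum is at most $1$ in Steps 2 and 4. By induction, a node with remaining budget $r$ has at most $20^r$ leaves below it.

Each branch has at most $n+5k$ steps before it ends. Only affordable options are generated, and each takes polynomial time. This proves the bounds on size and time.

**Completeness.** Fix a minimal rival $H$ with at most $k$ extra edges. Let $E$ be its set of extra edges and $U$ the set of their endpoints, so that $|U|\le2k$.

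Call an order $\pi$ *good* if it is admissible and $\mathcal F(G_\pi)=\mathcal F(H)$. For a good order, $G_\pi$ is equivalent to $H$, and its set of extra edges is $E$. By minimality of $H$, every admissible topological order of $H$ is good. For the same reason, a safe shift that preserves admissibility takes a good order to a good order. Shifting a vertex outside $\mathbf Y$ always preserves admissibility.

We follow one branch, ignoring the budget for now. We maintain a good order $\pi$ that consists of $S$ followed by the part already built. Whenever a vertex is to be removed, we first shift it in $S$.

*Initialization.* If $S=an(S)$, a terminal vertex $v$ of $S$ is free. Indeed, $N_S(v)$ is its parent set, and in both $S$ and $S\setminus v$ the inseparable pairs are the edges of $G$. So Lemma 3(b) lets us place $V\setminus an(\mathbf Y)$ at the back, one vertex at a time, as the algorithm does.

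*Steps 2 and 3.* Here $\mathbf Y\subseteq S\subseteq an(\mathbf Y)$. We also maintain a prefix $A$ of $\pi$ such that

$$\mathbf Y\subseteq A,\qquad A\cap\mathbf X=\emptyset,\qquad Z\cap S\subseteq A,\qquad Z\subseteq U,\qquad F\subseteq E.\tag{3}$$

Initially $A$ is the shortest prefix containing $\mathbf Y$. When a vertex $v\notin\mathbf Y$ is removed, we replace $A$ by $A\setminus v$, which preserves (3). The shift in Step 2 is safe by Lemma 3(b).

In Step 3, put $B=S\setminus A$, so that $x\in B$. Every prefix from $A$ to $S$ has ancestor set $an(\mathbf Y)$, and Lemma 4 applies. By that lemma and (3), $\Delta$ is a subgraph of the chordal graph $\Gamma^+$.

Suppose that $x$ is simplicial in $\Delta$, or that $P$ has a simplicial end in $B$. Shifting that vertex is safe by Lemma 4(b), and we take the option that removes it.

Otherwise we choose $(w,Q)$ as follows. If an end $e$ of $P$ lies in $B$, let $(w,Q)=(e,Q_e)$. If both ends lie in $A$, let $(w,Q)=(x,P)$. Let $I$ be the maximal stretch of consecutive vertices of $Q$ that contains $w$ and lies in $B$. Define a cycle $R$ of $\Gamma^+$ as follows.

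- If $Q$ is a hole with at most two vertices outside $I$, let $R=Q$.
- Otherwise $I$ is flanked on $Q$ by distinct vertices $a,b\in A$ that are nonadjacent in $\Delta$. Let $R$ be the subpath from $a$ through $I$ to $b$, closed by the edge $ab$ of $\Gamma^+$.

In both cases, every diagonal of $R$ has an endpoint in $B$ and is not an edge of $\Delta$.

Suppose that $R$ has at least four vertices. It can be triangulated by edges of $\Gamma^+$. These diagonals meet $B$, so they are edges of $G_\pi$. They are not in $\Delta$, which contains all edges of $G$ and all pairs of $F$ inside $S$. Hence they lie in $E\setminus F$. Adding them to $F$ is an option of $\mathrm{Guess}(w,Q)$, and we take it.

Suppose instead that $R$ is the triangle on $a,w,b$. Then $a$ and $b$ are parents of $w$ in $G_\pi$. No vertex of $B$ is terminal in the prefix that it ends, so repeated use of Lemma 2(a) shows that $ab$ is an edge of $\Gamma_A$. It is not an edge of the moral graph of $an(A)=an(S)$, since it is not in $\Gamma_S$. By Lemma 5, $a,b\in U$. We take the option that adds $a$ and $b$ to $Z$. This preserves (3), and $Z$ grows because $ab$ was not in $\Delta$.

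Each of these steps shrinks $S$, enlarges $F\subseteq E$, or enlarges $Z\subseteq U$. So eventually $S\cap\mathbf X=\emptyset$.

*Step 4.* From now on, every shift within $S$ preserves admissibility. By Corollary 1, we may put $S$ in causal order. Shifting a terminal vertex preserves this property.

We maintain the invariant that every vertex of $M$ has a $G_\pi$-child in $S$. The last vertex of $S$ is then terminal and outside $M$, so the branch does not end prematurely. For the vertex $y$ fixed by the algorithm, we proceed as follows.

- If $y$ is free, shifting it is safe by Lemma 3(b).
- If $y$ is not free and has no $G_\pi$-child in $S$, the shifted order $\pi'$ is a topological order of the I-map $G_\pi$. Hence $G_{\pi'}\subseteq G_\pi$, the shift is safe, and we remove $y$.
- Otherwise we add $y$ to $M$.

When $y$ is removed, the skeleton of $G_\pi$ and the relative order of the other vertices do not change. The neighbors of $y$ within $S$ in this skeleton are exactly $N_S(y)$. So every vertex of $M\setminus N_S(y)$ keeps a child in $S\setminus y$, and the invariant is preserved.

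Each step enlarges $M\subseteq S$ or shrinks $S$. The branch therefore reaches $S=\emptyset$ and outputs $G_\pi$ for a good order $\pi$.

*Total price.* By Lemma 3(a), applied to the final order, at most $k$ removals have price $1$. The diagonals cost at most $|E|\le k$ in total, and the additions to $Z$ cost at most $|U|\le2k$.

Each addition of a vertex $u$ to $M$ is later undone by the removal of some $y$ with $u\in N_S(y)$. At that moment both vertices are terminal in $S$, so they are nonadjacent in $G$, and $uy\in E$. Different additions give different pairs, so there are at most $k$ of them.

The total price is at most $5k$, and Algorithm 1 explores this branch. ∎

### B.10 Proof of Corollary 2

Some minimal rival attains the margin, and by Lemma 1 it has at most $\mu$ extra edges. Run Algorithm 1 for $k=0,1,2,\dots$. Stop when some output $H$ has $d(H)-d(G)\le k$, or when $k=\binom n2$. By Theorem 2 this happens at $k=\min\{\mu,\binom n2\}$, and the best output then attains the margin. The second statement follows from Proposition 1. ∎

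### B.11 Proof of Theorem 3

An admissible order is a certificate, so the problem is in NP.

Both reductions use the same construction. Given $k$ and a DAG $G^0$ on a disjoint union $\mathbf X\cup O$, form $G$ by adding $k+1$ new sources and a target $Y$. The parents of $Y$ are the new sources and all of $O$.

*Claim. We have $\mu(\mathbf X,Y)\le k$ if and only if $G^0_\sigma$ has at most $k$ extra edges for some order $\sigma$ that begins with $O$ in causal order.*

Given such a $\sigma$, insert the new sources and then $Y$ between $O$ and $\mathbf X$. By (M), this creates no further extra edge.

Conversely, let $\pi$ be admissible with at most $k$ extra edges. A vertex of $O$ placed after $Y$ would have an extra edge to each of the $k+1$ new sources. So $O$ precedes $Y$, and hence precedes $\mathbf X$. Let $\sigma$ be the restriction of $\pi$ to $\mathbf X\cup O$. By (M), every extra edge of $G^0_\sigma$ is an extra edge of $G_\pi$. Corollary 1, applied to $G^0$, puts $O$ in causal order without adding edges. This proves the claim.

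(a) In *chain completion*, we are given a bipartite graph with sides $P,C$ and an integer $s$. We ask whether adding at most $s$ edges can make the neighborhoods of the vertices of $C$ nested. This problem is NP-complete (Yannakakis, 1981), and we may assume that no vertex of $P$ is isolated.

Form $G^0$ by directing the edges from $P$ to $C$ and adding a source $X$ with child set $C$. Let $O=P\cup C$. Take $\sigma$ as in the claim, with $C$ ordered as $c_1,\dots,c_r$. Every order of $C$ can occur. By (M), in $G^0_\sigma$:

- the vertices of $P$ have no parents;
- the parents of $c_j$ are $c_1,\dots,c_{j-1}$ and all neighbors in $P$ of $c_1,\dots,c_j$;
- the parents of $X$ are all of $O$.

The extra edges between $P$ and $C$ are exactly those needed to make the neighborhoods increase along $c_1,\dots,c_r$. There are $|P|+\binom r2$ other extra edges. Taking $k=|P|+\binom r2+s$ completes the reduction.

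(b) Under the exponential time hypothesis, Independent Set on $r$ vertices has no $2^{o(r)}$ algorithm (Impagliazzo et al., 2001). As in Chickering et al. (2004), we use gadgets whose two orientations have different costs.

Given a graph on $\{1,\dots,r\}$, let $G^0$ have the edges

$$m_i\to a_i\leftarrow x_i\to b_i,\qquad p_i\to b_i\leftarrow q_i\qquad(1\le i\le r),$$

together with $b_j\to m_i$ whenever $i$ and $j$ are adjacent. Let $\mathbf X=\{x_1,\dots,x_r\}$, and let $O$ contain the other vertices.

Take $\sigma$ as in the claim. By (M), each $x_i$ has the three extra parents $m_i,p_i,q_i$. If $a_i$ precedes $b_i$, then $b_i$ has the two extra parents $a_i,m_i$. Otherwise $a_i$ has the three extra parents $b_i,p_i,q_i$. There are no other extra edges. Their total is therefore $6r-|J|$, where $J=\{i:a_i\text{ precedes }b_i\}$.

If $i,j\in J$ were adjacent, the order would satisfy $a_i<b_i<a_j<b_j<a_i$, which is impossible. So $J$ is independent. Conversely, every independent set $J$ arises from the causal order that lists:

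1. all $p_i$ and $q_i$;
2. $b_i$ for $i\notin J$;
3. $m_i,a_i,b_i$ for $i\in J$;
4. $m_i,a_i$ for $i\notin J$.

With $k=6r-s$, we thus have $\mu\le k$ if and only if there is an independent set of size $s$. Both $k$ and $n$ are $O(r)$, which proves (b). ∎

### B.12 Verification of Example 1

All three relations are definite by Theorem 1 of Fang et al. (2022), so their margins are positive. The following orders give the rivals in the table.

1. Hosp, Tub, Lung, Bronc, Either, X-ray, Dysp, Smok.
2. X-ray, Either, Tub, Lung, Hosp, Smok, Bronc, Dysp.
3. Hosp, Tub, Smok, Lung, Bronc, Dysp, Either, X-ray.

For the third lower bound, take an admissible order and let $A$ be the prefix ending at Dysp. By Lemma 3(b), we may assume that X-ray is last. We find three distinct extra edges.

- Bronc–Either is always extra, by (M).
- If Tub is in $A$, then Tub–Dysp is extra. Otherwise Tub–Lung is.
- If Lung is in $A$, then Lung–Dysp is extra. If Smok is in $A$ but Lung is not, then Smok–Dysp is. If neither is in $A$, Lemma 4(a) with $S=an(\text{Dysp})$ gives an extra chord of the moral cycle Smok, Lung, Either, Bronc. ∎
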